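\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\ru}{r_u^{(\ell)}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Bi-Criteria Approximation Guarantee for $k$-means++\\with the Optimal Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper bounds the cost of $\beta k$ centers chosen by $k$-means++, or more generally by $D^\ell$ sampling, relative to the optimal cost with $k$ centers. For fixed $\beta>1$ and $k\to\infty$, the worst-case expected ratio of $k$-means++ is known to lie between $2b$ and about $2.618b$, where $b=1+W(1/(e(\beta-1)))$ and $W$ is the Lambert function. The upper bound is lowered here to $\min\{2\sqrt{\beta/(\beta-1)},\,2b+0.6,\,2b+4/\sqrt b\}$. This is an improvement for every $\beta>1$, and its distance from the lower bound vanishes both as $\beta\to1$ and as $\beta\to\infty$. The guarantee holds in expectation and also with exponentially small failure probability. A second result, valid for every $k$ and every $\ell\geq1$, is that $O(k(\ell+1/\epsilon))$ centers bring the expected ratio within a factor $1+\epsilon$ of its best possible value, which is $2$ for $k$-means++ and $2^\ell$ in general metric spaces.
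\end{abstract}

\section{Introduction}
\label{sec:intro}

In $k$-means clustering and its relatives, $k$ centers are to be placed so as to minimize the sum of the $\ell$th powers of the distances from data points to their nearest centers. Exact minimization is NP-hard \citep{Aloise2009}. The usual practice is to refine an initial set of centers by the method of \citet{Lloyd1982}, and the usual initialization is $k$-means++ \citep{Arthur2007}. It is the Euclidean case $\ell=2$ of $D^\ell$ sampling, in which each new center is a data point drawn with probability proportional to its present cost.

With exactly $k$ centers, the worst-case expected approximation ratio grows as $\log k$. \citet{Wei2016} proved that it is bounded by a constant if $\beta k$ centers are drawn for some $\beta>1$ while the benchmark keeps $k$ centers. The best constants in this bi-criteria setting are due to \citet{Kaplan2026}. For $k$-means++ their upper and lower bounds differ by a factor of about $1.309$, whatever the value of $\beta$. In particular, their guarantee never falls below $2.618$, while the lower bound decreases to $2$. Both papers analyze an optimal cluster through a single center drawn from it, and both suggest that accounting for further centers could give a better result.

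The present paper carries out this suggestion. It is shown (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) that, as $k\to\infty$, the ratio of $k$-means++ exceeds the known lower bound by at most $0.6$ for every $\beta>1$, and by an amount tending to zero at both ends of the range of $\beta$. For example, the guarantee improves from $5.65$ to $4.91$ at $\beta=1.1$, from $3.35$ to $2.83$ at $\beta=2$, and from $2.68$ to $2.07$ at $\beta=16$. The same bound holds with probability exponentially close to one. Theorem~\ref{thm:finite} adds an explicit bound for all $k$ and $\ell$ that identifies the limit of the ratio under heavy oversampling.

Related work is reviewed next. Section~\ref{sec:prelim} fixes notation and collects the existing results that are used. Section~\ref{sec:results} states the new bounds and compares them with earlier ones, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} lists what remains open.

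\subsection{Related Work}
\label{sec:relWork}

For exactly $k$ centers, \citet{Arthur2007} placed the expected ratio of $k$-means++ between $2\ln k$ and $8(\ln k+2)$, and \citet{Makarychev2020} replaced $8$ by $5$. \citet{Reddy2026} has since determined the ratio for every $k$; it equals $2+2H_{k-1}$ for $k\geq19$, where $H_j$ is the $j$th harmonic number. Reddy's analysis is the source of a central idea used below. A poor first center in a cluster tends to be repaired by a later draw near the cluster mean. The triangle inequality splits the probability of the poor center into one part offset by the good centers and another offset by the time spent waiting for the first draw. Lemma~\ref{lem:arrival} adapts this argument. The additions made here are a bound that controls a cluster's final cost jointly with the number of centers it absorbs, and a reduction of the bi-criteria problem to that bound.

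Bi-criteria guarantees that hold with constant probability were given by \citet{Aggarwal2009} for $O(k)$ centers, with factors down to $4+\epsilon$, and by \citet{Ailon2009} for $O(k\log k)$ centers. \citet{Wei2016} obtained $8(1+\varphi/(\beta-1))$ in expectation, where $\varphi$ is the golden ratio. \citet{Makarychev2020} reduced the leading constant to $5$ and made the dependence on $1/(\beta-1)$ logarithmic. They also described $k$-means++ as an exponential race, a view adopted here. \citet{Kaplan2026} reduced the constant to $1+\varphi\doteq2.618$, found the dependence on $k$ and $\beta$ involving the Lambert function, and determined the ratio exactly for metric $k$-medians.

Constant factors can also be reached by changing the algorithm or the model. Examples are local search after seeding \citep{Choo2020}, bi-criteria algorithms based on linear programming \citep{Makarychev2016}, and a random choice of $k$ \citep{Rozhon2026}. Only unmodified $D^\ell$ sampling on worst-case data is considered in this paper.

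\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

The data are points $x_1,\dots,x_n$ of a metric space $(\mcX,D)$, with repeated points treated as separate items. Fix $\ell\geq1$ and write $d(x,y)=D(x,y)^\ell$. Given a set of centers, the cost of a point $x$ is $w(x)=\min_c d(x,c)$, the minimum being over the centers. The cost of a set $\mcS$ of data points is $\phi(\mcS)=\sum_{x\in\mcS}w(x)$, and $\phi$ without an argument is the cost of the whole dataset.

Fix an optimal solution with $k\geq2$ centers in $\mcX$. Its clusters are denoted by $\mcA$ or $\mcB$ and its cost by $\phi^\ast$. We assume $\phi^\ast>0$, so that all $k$ clusters are non-empty. Define
\[
\ru=\begin{cases}2,&\ell=2\text{ and }\mcX\text{ is a Euclidean space},\\ 2^\ell,&\text{otherwise},\end{cases}
\qquad \rho(\mcA)=\ru\phi^\ast(\mcA),\qquad \rho=\ru\phi^\ast.
\]
The constant $\ru$ is the factor guaranteed for one cluster by a \emph{uniformly} drawn center \citep{Arthur2007}. We write $z_+=\max\{z,0\}$.

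\subsection{$D^\ell$ Sampling Algorithm}

The first center is a uniformly random data point. Each later center equals the data point $x$ with probability $w(x)/\phi$, computed from the centers chosen so far. The algorithm halts when it has $t$ centers, or earlier if the cost reaches zero. Throughout,
\[
t=\beta k=k+\Delta
\]
for an integer $\Delta\geq1$. Subsequent Lloyd iterations cannot raise the cost and are ignored.

\subsection{Existing Results Regarding $D^\ell$ Sampling}
\label{sec:existing}

The first result describes one draw from one cluster.

\begin{lemma}\label{lem:single}
Let an optimal cluster $\mcA$ have cost $\phi(\mcA)>0$ under an arbitrary non-empty set of centers. Let $\phi'(\mcA)$ be its cost after adding a center $x\in\mcA$ drawn with probability $w(x)/\phi(\mcA)$. Then
\begin{subequations}
\begin{align}
\E[\phi'(\mcA)]&\leq\tfrac12\bigl(\phi(\mcA)+\rho(\mcA)\bigr)&&\text{for }\ell\geq1,\label{eqn:half}\\
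\E[\phi'(\mcA)]&\leq\tfrac52\rho(\mcA)&&\text{for }1\leq\ell\leq2.\label{eqn:five}
\end{align}
\end{subequations}
\end{lemma}

For $k$-means++, \eqref{eqn:half} is part of \citet[Theorem 6.4]{Reddy2026} and \eqref{eqn:five} is due to \citet{Makarychev2020}. Appendix~\ref{app:single} derives both for all metrics, using the symmetrization of the latter paper.

The proof of Theorem~\ref{thm:finite} also uses the case $\beta=2$ of \citet[Corollary 1]{Wei2016}: for all $\ell\geq1$, the cost after $2k$ centers satisfies
\begin{equation}\label{eqn:wei}
\E[\phi]\leq2^\ell(1+\varphi)\rho,\qquad\varphi=(1+\sqrt5)/2.
\end{equation}

The following results of \citet{Kaplan2026} are needed only for lower bounds and comparisons. Consider an urn with $k-1$ items of weight $1$, which are removed when drawn, and one permanent item of weight $\Delta$. Let $R$ be the expected number of unit items left after $t-1$ draws made in proportion to weight, and put $B_{k,\Delta}=1+R/\Delta$. Then the worst-case expected ratio lies in the interval
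\begin{equation}\label{eqn:KN}
\bigl[\ru B_{k,\Delta},\ \alpha_\ell B_{k,\Delta}\bigr].
\end{equation}
Here and below, the worst case is over Euclidean datasets for $k$-means++ and over datasets in all metric spaces otherwise. The constant $\alpha_\ell$ is $1+\varphi$ for $k$-means++. In general metrics it is $2$ for $\ell=1$, about $4.383$ for $\ell=2$, and $3^{\ell-1}+2^\ell$ for $\ell>2$. Their Theorems 4.14 and 4.15 show that $B_{k,\Delta}$ is within $1/\Delta$ of $1+W\bigl(\frac{k-1}{e\Delta}e^{1/(2\Delta)}\bigr)$, where $W(z)\geq0$ solves $W(z)e^{W(z)}=z$. Consequently $B_{k,\Delta}=b(\beta)+O(1/\Delta)$ uniformly in $k$, where
\[
b(\beta)=1+W\!\left(\frac1{e(\beta-1)}\right).
\]

\section{Main Results}
\label{sec:results}

The main bound is expressed through the function
\begin{equation}\label{eqn:G}
G(\beta)=\min\left\{\sqrt{\frac{\beta}{\beta-1}},\ \ b(\beta)+\frac3{10},\ \ b(\beta)+\frac2{\sqrt{b(\beta)}}\right\}.
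\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $1\leq\ell\leq2$ and $0<\epsilon\leq1$, and let $\phi$ be the cost of $\beta k$ centers chosen by $D^\ell$ sampling. If $\Delta=(\beta-1)k\geq C_0\epsilon^{-2}\ln(2G(\beta)/\epsilon)$, then for every dataset
\[
\frac{\E[\phi]}{\phi^\ast}\leq(1+\epsilon)\,\ru G(\beta)
\qquad\text{and}\qquad
\PP\left(\frac{\phi}{\phi^\ast}>(1+\epsilon)\,\ru G(\beta)\right)\leq e^{-\epsilon^2\Delta/C_0}.
\]
\end{theorem}

Since $G(\beta)=O(\log k)$, the hypothesis for fixed $\epsilon$ asks only that the number of extra centers exceed a constant multiple of $\ln\ln(2k)$. For a constant oversampling ratio, the theorem nearly determines the worst case.

\begin{corollary}\label{cor:main}
Fix $1\leq\ell\leq2$ and $\beta>1$. As $k\to\infty$, every limit point of the worst-case expected ratio with $\lceil\beta k\rceil$ centers lies in $[\ru b(\beta),\,\ru G(\beta)]$. The length of this interval is at most $0.3\,\ru$, and it tends to zero both as $\beta\to1$ and as $\beta\to\infty$.
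\end{corollary}
\begin{proof}
The endpoints come from \eqref{eqn:KN} and Theorem~\ref{thm:main}, by continuity of $b$ and $G$. The second term in \eqref{eqn:G} bounds the length. As $\beta\to1$ we have $b(\beta)\to\infty$ and the third term applies. As $\beta\to\infty$, the first term and $b(\beta)$ both tend to $1$.
\end{proof}

The second theorem has a weaker dependence on $\beta$, but its constants are explicit and it places no restriction on $k$ or $\ell$.

\begin{theorem}\label{thm:finite}
Let $\ell\geq1$, $k\geq2$ and $0<\epsilon\leq1$. If $\beta\geq2\bigl(1/\epsilon+\ln(1/\epsilon)+\ell+2\bigr)$, then for every dataset
\[
\frac{\E[\phi]}{\phi^\ast}\leq(1+\epsilon)\,\ru.
\]
\end{theorem}

Neither the constant $\ru$ nor the order $1/\epsilon$ can be improved. In the urn of Section~\ref{sec:existing}, a unit item survives each draw with probability at least $\Delta/(\Delta+1)$. For $\beta\geq2$ this gives $B_{k,\Delta}\geq1+e^{-2}(k-1)/\Delta$, so the lower bound in \eqref{eqn:KN} is $\ru(1+\Omega(1/\beta))$.

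\subsection{Comparisons to Existing Results}
\label{sec:compare}

Table~\ref{tab:compare} lists the bounds for $k$-means++ in the limit of large $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\hline
$\beta$&$1.01$&$1.1$&$1.5$&$2$&$4$&$16$&$\to\infty$\\
\hline
\citet{Wei2016}&1302&137&33.9&20.9&12.3&8.86&8\\
\citet{Makarychev2020}&37.4&23.4&8.68&6.84&5.61&5.12&5\\
\citet{Kaplan2026}&9.52&5.65&3.83&3.35&2.91&2.68&2.62\\
This paper, $2G(\beta)$&\textbf{7.87}&\textbf{4.91}&\textbf{3.46}&\textbf{2.83}&\textbf{2.31}&\textbf{2.07}&\textbf{2}\\
\hline
Lower bound, $2b(\beta)$&7.27&4.31&2.93&2.56&2.22&2.05&2\\
\hline
\end{tabular}
\caption{Bounds on the worst-case expected ratio of $k$-means++ as $k\to\infty$ (rounded).}
\label{tab:compare}
\end{table}

The improvement over \citet{Kaplan2026} is uniform in $\beta$. Write $b=b(\beta)$, so that $1/(\beta-1)=(b-1)e^b$. If $b\geq3/2$, then $G(\beta)\leq b+0.3\leq1.2b$. If $b\leq3/2$, then
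\[
\frac{G(\beta)^2}{b^2}\leq\frac{1+(b-1)e^b}{b^2}=\int_0^1ze^{bz}\,dz\leq\int_0^1ze^{3z/2}\,dz<1.441.
\]
Hence $2G(\beta)<2.41\,b(\beta)$ always. It follows that Theorem~\ref{thm:main} is stronger than $(1+\varphi)B_{k,\Delta}$ for all $k$ and all $\Delta\geq C\ln\ln(2k)$, with $C$ an absolute constant. The proof gives a large value of $C$, so Table~\ref{tab:compare} should not be read as a statement about small $k$. Theorem~\ref{thm:finite} with $\epsilon=0.3$ improves on $(1+\varphi)B_{k,\Delta}$ for every $k$ once $\beta\geq18$.

In general metrics with $1<\ell\leq2$, Corollary~\ref{cor:main} again closes the gap in \eqref{eqn:KN} at both ends of the range of $\beta$. For $\ell=2$, however, the bound $4.383\,b(\beta)$ remains the smaller one at intermediate values such as $\beta=1.5$. For $\ell>2$, Theorem~\ref{thm:finite} lowers the limiting guarantee from $3^{\ell-1}+2^\ell$ to the optimal $2^\ell$. For $\ell=1$ the interval \eqref{eqn:KN} is already a single point, and only the tail bound adds to it.

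\section{Proofs}
\label{sec:proofs}

Theorem~\ref{thm:main} is proven by running the algorithm in continuous time, where the optimal clusters can be examined one at a time. The main step is Lemma~\ref{lem:key} below, which is established in Section~\ref{sec:key}. Section~\ref{sec:mainProof} deduces Theorem~\ref{thm:main} from it. The short proof of Theorem~\ref{thm:finite} is in Section~\ref{sec:finiteProof}; until then, $1\leq\ell\leq2$.

Fix the first center $c_1$ arbitrarily. A \emph{state} is a set $S$ of data points, with costs $w(x)$ computed from the centers $S\cup\{c_1\}$. The \emph{race} is the Markov chain $(S_s)_{s\geq0}$, started at the empty set, in which each point $x$ \emph{arrives} (is added to the state) at rate $w(x)$. Its successive arrivals have the law of the successive centers of $D^\ell$ sampling. Let $\phi_s(\mcA)$ be the cost of $\mcA$ at time $s$, let $N_s(\mcA)=|S_s\cap\mcA|$, and let $\phi_s$ and $N_s$ be the totals over all clusters.

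Centers in other clusters may lower the costs in $\mcA$. To allow for this, define an \emph{$\mcA$-process} to be a chain of the same kind in which each $x\in\mcA$ arrives at rate $w(x)$, while points outside $\mcA$ arrive at arbitrary bounded rates that are measurable functions of time and state.

\begin{lemma}\label{lem:key}
For $s>0$ and $\theta\geq0$, let
\[
Y_\mcA=s\,\phi_s(\mcA)+\theta\bigl(N_s(\mcA)-1\bigr)-(1+\theta)\,s\,\rho(\mcA).
\]
Then in every $\mcA$-process,
\[
\E[Y_\mcA]\leq\mu_\mcA:=\min\left\{\frac1{2+\theta},\ \ e^{-1-\theta}+\kappa(\theta)\,s\,\rho(\mcA)\right\},
\qquad\kappa(\theta)=\min\left\{\frac3{10},\frac2{\sqrt{1+\theta}}\right\}.
\]
\end{lemma}

The parameter $\theta$ acts as a price on centers. The lemma limits the extent to which a cluster can both absorb many centers and remain expensive.

We repeatedly use the following form of Dynkin's formula. For a function $F(\sigma,S)$ that is Lipschitz in the time $\sigma$, its \emph{drift} is $\partial_\sigma F$ plus the sum over $x$ of the arrival rate of $x$ times
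\[
\nabla_xF=F(\sigma,S\cup\{x\})-F(\sigma,S).
\]
If the drift is non-positive in all states at almost all times, then $\E[F(s,S_s)]\leq F(0,\emptyset)$.

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

Multiplying $d$ by $s$ and rescaling time reduces the lemma to $s=1$. Only one cluster is involved, so in this subsection $\phi$, $\rho$ and $N$ stand for $\phi(\mcA)$, $\rho(\mcA)$ and $N(\mcA)$, and all sums range over $\mcA$. Section~\ref{sec:aux} defines an auxiliary function of the state and Section~\ref{sec:arrival} bounds the effect of an arrival on it. The two terms in $\mu_\mcA$ are obtained in Sections~\ref{sec:first} and~\ref{sec:second}.

\subsubsection{An auxiliary function}
\label{sec:aux}

Let $c^\ast$ be the optimal center of $\mcA$. Put $a(x)=\frac12\ru d(x,c^\ast)$ and $v(x)=|\mcA|\,a(x)-\rho/2$. Then $\sum_xa(x)=\rho/2$, and
\begin{equation}\label{eqn:v}
\sum_yd(x,y)\leq\rho+v(x),\qquad\sum_xv(x)=0,\qquad v(x)\geq-\rho/2.
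\end{equation}
For $k$-means++ the first relation is an identity, since $c^\ast$ is the mean of $\mcA$. Otherwise it follows from $d(x,y)\leq a(x)+a(y)$. Thus a center at a point with $v<0$ brings the cost below $\rho$. Give these points the weights
\[
\nu(y)=\frac{2(-v(y))_+}{\rho}\in[0,1],
\]
with $\nu=0$ if $\rho=0$. The state is summarized by the two numbers
\[
u=\phi-\rho,\qquad\lambda=\sum_y\nu(y)w(y).
\]
The first is the excess cost. The second is a lower bound on the arrival rate of points that remove the excess.

At time $\sigma<1$, let $\tau=1-\sigma$ be the time remaining, and define
\[
K=1+\theta\tau,\qquad J=\tau+\theta\tau^2/2,\qquad\bar g=\frac{K^2}{2J}=\theta+\frac1{2J}.
\]
Note that $\partial_\tau J=K$ and $K^2=1+2\theta J$. The auxiliary function is $V(u,\lambda)=\min\{g(u),h(u,\lambda)\}$, where
\[
g(u)=\begin{cases}Ku,&u\leq0,\\ Ku-Ju^2/2,&0\leq u\leq K/J,\\ \bar g,&u\geq K/J,\end{cases}
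\qquad\quad h(u,\lambda)=\frac{K^2u}{K+J\lambda}.
\]
The function $g$ is concave and non-decreasing, and $g(u)\leq\min\{Ku,\bar g\}$. For $u\leq0$ we have $h\geq Ku$ and so $V=Ku$. In a fixed state, $V$ is Lipschitz in $\tau\in[0,1]$, with the value $u$ at $\tau=0$.

\begin{lemma}\label{lem:mono}
If $\lambda,\lambda'\geq0$, $u'\leq u$ and $\lambda-\lambda'\leq u-u'$, then $V(u',\lambda')\leq V(u,\lambda)$. In particular, adding a center anywhere cannot increase $V$.
\end{lemma}
\begin{proof}
If $V(u,\lambda)=g(u)$, this follows from the monotonicity of $g$. Otherwise $h=h(u,\lambda)<g(u)$, which implies $0<h\leq\bar g$ and hence $hJ\leq K^2$. Then
\[
K^2u'=h\,(K+J\lambda)-K^2(u-u')\leq h\,\bigl(K+J\lambda-J(u-u')\bigr)\leq h\,(K+J\lambda'),
\]
so that $h(u',\lambda')\leq h$. Adding a center satisfies the hypotheses because $0\leq\nu\leq1$.
\end{proof}

\subsubsection{Effect of one arrival}
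\label{sec:arrival}

Let $V_x$ be the value of $V$ after $x\in\mcA$ is added to the current state, and let $\Sigma=\sum_xw(x)V_x$.

\begin{lemma}\label{lem:arrival}
We have $V_x<0$ whenever $\nu(x)>0$, and
\[
\Sigma\leq\min\left\{\rho\bar g,\ \ \phi\,g(u/2),\ \ \tfrac32K\rho\phi\right\}.
\]
\end{lemma}
\begin{proof}
The second bound on $\Sigma$ follows from $V\leq g$, Jensen's inequality and \eqref{eqn:half}. The third follows from $V\leq Ku$ and \eqref{eqn:five}.

For the other claims, let $\Lambda(x)=\sum_y\nu(y)d(x,y)$, and use primes for quantities after $x$ is added. Since $w'(y)\leq d(x,y)$, \eqref{eqn:v} gives
\[
0\leq\Lambda(x)-\lambda'\leq\sum_y\bigl(d(x,y)-w'(y)\bigr)\leq v(x)-u'.
\]
By Lemma~\ref{lem:mono}, $V_x\leq V(v(x),\Lambda(x))$. If $v(x)\leq0$ this reads $V_x\leq Kv(x)$, which proves the first claim and shows that
\begin{equation}\label{eqn:inside}
\sum_{x:\,v(x)\leq0}w(x)V_x\leq-\frac\rho2K\lambda.
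\end{equation}

If no point has $v(x)>0$, we are done. Otherwise $|\nu|=\sum_y\nu(y)$ is positive and $\sum_xv(x)_+=|\nu|\rho/2$. Because $\ell\leq2$, $\sqrt d$ is a metric, so $\sqrt{w(x)}\leq\sqrt{w(y)}+\sqrt{d(x,y)}$. Minkowski's inequality with weights $\nu(y)$, followed by Cauchy--Schwarz, yields
\[
|\nu|\,w(x)\leq\left(\sqrt\lambda+\sqrt{\Lambda(x)}\right)^2\leq\left(\frac\lambda K+\frac1J\right)\bigl(K+J\Lambda(x)\bigr).
\]
The last factor cancels the denominator in $V_x\leq h(v(x),\Lambda(x))$, and therefore
\[
\sum_{x:\,v(x)>0}w(x)V_x\leq\frac{K^2}{|\nu|}\left(\frac\lambda K+\frac1J\right)\sum_xv(x)_+=\frac\rho2K\lambda+\rho\bar g.
\]
Adding \eqref{eqn:inside} gives $\Sigma\leq\rho\bar g$.
\end{proof}

\subsubsection{The first bound}
\label{sec:first}

\begin{lemma}\label{lem:drift}
The function $\Psi=\theta N+K\rho+V$ has non-positive drift in every $\mcA$-process.
\end{lemma}
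\begin{proof}
Arrivals outside $\mcA$ do not increase $\Psi$, by Lemma~\ref{lem:mono}. Since $\tau$ decreases at unit speed, it suffices to show that
\begin{equation}\label{eqn:super}
\phi V-\Sigma\geq\theta u-\partial_\tau V.
\end{equation}
At almost every $\tau$, the derivative of $V$ equals that of whichever of $g,h$ attains the minimum. There are four cases.

\emph{Case $u\leq0$:} The right-hand side of \eqref{eqn:super} is zero, and the left-hand side is non-negative by Lemma~\ref{lem:mono}.

\emph{Case $u>0$, $V=h$:} The points with $\nu(x)>0$ have total cost at least $\lambda$ and satisfy $V_x<0$. All others satisfy $V_x\leq V$. Hence $\phi V-\Sigma\geq\lambda h$. With $p=K/(K+J\lambda)$ we have $h=Kpu$ and $\partial_\tau h=u\bigl(2\theta p-p^2(\theta+K\lambda)\bigr)$, so
\[
\lambda h-\theta u+\partial_\tau h=u(1-p)\bigl(K\lambda p-\theta(1-p)\bigr)=u(1-p)\lambda\,\frac{K^2-\theta J}{K+J\lambda}\geq0.
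\]

\emph{Case $u\geq K/J$, $V=g$:} Here $V=\bar g$ and $\partial_\tau V=-K/(2J^2)$. By Lemma~\ref{lem:arrival},
\[
\phi V-\Sigma\geq u\bar g=\theta u+\frac u{2J}\geq\theta u+\frac K{2J^2}.
\]

\emph{Case $0<u<K/J$, $V=g$:} The right-hand side of \eqref{eqn:super} is $Ku^2/2$. Let $z=Ju/K\in(0,1)$, so that $g(u)=Ku(1-z/2)$ and $\bar g-g(u)=Ku(1-z)^2/(2z)$. If $u\geq(1-z)\phi$, or equivalently $(1-z)\rho\leq zu$, then the first bound in Lemma~\ref{lem:arrival} gives
\[
\phi V-\Sigma\geq u\,g(u)-\rho\bigl(\bar g-g(u)\bigr)\geq Ku^2\left(1-\frac z2-\frac{1-z}2\right)=\frac{Ku^2}2.
\]
If instead $u<(1-z)\phi$, the second bound gives
\[
\phi V-\Sigma\geq\phi\bigl(g(u)-g(u/2)\bigr)=\frac{Ku}2\left(1-\frac{3z}4\right)\phi\geq\frac{Ku^2}2.\qedhere
\]
\end{proof}

At time $1$, $\Psi=\theta N_1+\phi_1$. At time $0$, we have $N=0$, $K=1+\theta$ and $V\leq\bar g=\theta+1/(2+\theta)$. Lemma~\ref{lem:drift} therefore implies $\E[Y_\mcA]\leq1/(2+\theta)$.

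\subsubsection{The second bound}
\label{sec:second}

The bound just obtained is wasteful when $\rho$ is small, because the cluster then behaves almost like a single point. We replace $\Psi$ by another function until the first arrival in $\mcA$. The correction term it requires is supplied by the next lemma, a calculation given in Appendix~\ref{app:chi}.

\begin{lemma}\label{lem:chi}
For each $\theta\geq0$ there is a function $\chi(\tau,\phi)$, Lipschitz in $\tau\in[0,1]$ for fixed $\phi$ and non-decreasing in $\phi\geq0$, such that $\chi(0,\phi)=-1$, $\chi(1,\phi)\leq\kappa(\theta)$, and for almost every $\tau$,
\begin{equation}\label{eqn:chi}
\partial_\tau\chi+\phi\chi\geq\min\left\{\frac1{2J},\ \frac32K\phi-\theta\right\}.
\end{equation}
\end{lemma}

Let $\tilde\Psi=\Psi$ in states with $N\geq1$. In states with $N=0$, let
\[
\tilde\Psi=K\rho+\theta+e^{\sigma\phi-1-\theta}+\rho\,\chi(\tau,\phi).
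\]
For $N\geq1$ the drift is non-positive by Lemma~\ref{lem:drift}. For $N=0$, arrivals outside $\mcA$ can only lower $\phi$ and hence $\tilde\Psi$, while an arrival of $x\in\mcA$ changes the value to $K\rho+\theta+V_x$. The growth of the exponential term is cancelled exactly by its removal at rate $\phi$. The drift is thus at most
\[
\Sigma-\theta\rho-\rho\,(\partial_\tau\chi+\phi\chi),
\]
which is non-positive by \eqref{eqn:chi} and the first and third bounds in Lemma~\ref{lem:arrival}.

At time $1$ we have $\tilde\Psi\geq\theta N_1+\phi_1$, using $e^{\phi-1-\theta}\geq\phi-\theta$ if $N_1=0$. At time $0$ we have $\tilde\Psi\leq(1+\theta)\rho+\theta+e^{-1-\theta}+\kappa(\theta)\rho$. Hence $\E[Y_\mcA]\leq e^{-1-\theta}+\kappa(\theta)\rho$, and Lemma~\ref{lem:key} follows. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainProof}

Lemma~\ref{lem:key} applies at a fixed time, whereas the algorithm stops after a fixed number of arrivals. The two are connected by showing that $\sum_\mcA Y_\mcA$ rarely exceeds its bound by much. The first step is that the clusters may be treated as independent, provided each is given its worst environment.

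\begin{lemma}\label{lem:decouple}
For each optimal cluster $\mcA$, let $f_\mcA$ be a positive function of the state. Then in the race, for every $s>0$,
\[
\E\Bigl[\prod_\mcA f_\mcA(S_s)\Bigr]\leq\prod_\mcA\sup\E[f_\mcA(S_s)],
\]
where the supremum in the factor for $\mcA$ is over all $\mcA$-processes.
\end{lemma}
\begin{proof}
There are finitely many states. Let $q$ be the largest of the ratios $\max f_\mcA/\min f_\mcA$, and let $\Gamma=q^k\max_xd(x,c_1)$. Define $F_\mcA(\sigma,S)$ for $\sigma\in[0,s]$ as the solution of
\begin{equation}\label{eqn:HJB}
-\partial_\sigma F_\mcA=\sum_{x\in\mcA}w(x)\nabla_xF_\mcA+\Gamma\sum_{x\notin\mcA}(\nabla_xF_\mcA)_+,\qquad F_\mcA(s,\cdot)=f_\mcA.
\end{equation}
This finite system has a Lipschitz right-hand side and hence a unique solution. It is the backward equation of the $\mcA$-process in which $x\notin\mcA$ arrives at rate $\Gamma\,\one\{\nabla_xF_\mcA>0\}$. Thus $F_\mcA(\sigma,S)$ is the expectation of $f_\mcA(S_s)$ when that process is run from state $S$ at time $\sigma$. In particular, $\min f_\mcA\leq F_\mcA\leq\max f_\mcA$ and $F_\mcA(0,\emptyset)\leq\sup\E[f_\mcA(S_s)]$.

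Let $F=\prod_\mcA F_\mcA$. When a point $x\in\mcA$ is added, each factor is multiplied by a number in $(0,q]$. Updating the factors one at a time, beginning with $F_\mcA$, gives
\[
\frac{\nabla_xF}F\leq\frac{\nabla_xF_\mcA}{F_\mcA}+q^k\sum_{\mcB\neq\mcA}\frac{(\nabla_xF_\mcB)_+}{F_\mcB}.
\]
Multiply by $w(x)$, use $q^kw(x)\leq\Gamma$, and sum over all data points. By \eqref{eqn:HJB} the result is at most $-\partial_\sigma F/F$. So $F$ has non-positive drift in the race, which proves the lemma.
\end{proof}

Lemma~\ref{lem:decouple} is combined with two exponential moment bounds for one cluster, proven in Appendices~\ref{app:mgf} and~\ref{app:early}. The first strengthens Lemma~\ref{lem:key}. The second is used to show that the algorithm seldom finishes very early.

\begin{lemma}\label{lem:mgf}
There is an absolute constant $C_1\geq1$ such that, for all $s>0$, $\theta\geq0$, $0<\delta\leq1/100$ and $\eta=\delta/(1+\theta)$, every $\mcA$-process satisfies
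\[
\ln\E\bigl[e^{\eta Y_\mcA}\bigr]\leq\eta\mu_\mcA+C_1\delta^2\bigl(s\rho(\mcA)+e^{-\theta}\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:early}
For all $s>0$ and $z\geq1$, every $\mcA$-process satisfies $\E\bigl[z^{(N_s(\mcA)-1)_+}\bigr]\leq\exp\bigl(\frac52zs\rho(\mcA)\bigr)$.
\end{lemma}

From now on $\phi$, $\rho$ and $N$ refer to the whole dataset, and distances are scaled so that $\rho=1$. Let $0<\delta\leq1/(100C_1)$ be a parameter, to be fixed at the end.

\emph{Choice of $\theta$:} If the first term attains the minimum in \eqref{eqn:G}, set
\[
\omega(\theta)=\frac1{2+\theta},\qquad\theta_0=\sqrt{\frac\beta{\beta-1}}-1,\qquad\kappa_0=0.
\]
Otherwise set $\omega(\theta)=e^{-1-\theta}$, $\theta_0=b(\beta)-1$ and $\kappa_0=\kappa(\theta_0)$. In both cases
\[
k\,\omega(\theta_0)=\theta_0\Delta,\qquad G(\beta)=1+\theta_0+\kappa_0,
\]
and $\mu_\mcA\leq\omega(\theta)+\kappa_0s\rho(\mcA)$ whenever $\theta\geq\theta_0$. We take $\theta=\theta_0+6C_1\delta(1+\theta_0)$ and write $L=1+\theta$, noting that $L\leq2(1+\theta_0)$. This choice ensures that
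\begin{equation}\label{eqn:theta}
k\bigl(\omega(\theta)+C_1\delta Le^{-\theta}\bigr)\leq\theta\Delta.
\end{equation}
Indeed, in the first case $(1+\theta)(2+\theta)e^{-\theta}\leq3$, so the left-hand side is at most $(1+3C_1\delta)\theta_0\Delta$. In the second case it is at most $k\,\omega(\theta_0)\exp(\theta_0-\theta+eC_1\delta L)\leq\theta_0\Delta$.

\emph{Bounds at a fixed time:} Let $\eta=\delta/L$. Lemmas~\ref{lem:decouple} and~\ref{lem:mgf} together with \eqref{eqn:theta} give
\[
\ln\E\Bigl[\exp\Bigl(\eta\sum_\mcA Y_\mcA\Bigr)\Bigr]\leq\eta\bigl(\theta\Delta+(\kappa_0+C_1\delta L)s\bigr).
\]
Put $y=L(1+C_1\delta)+\kappa_0$ and $\xi_s=(\phi_s-y)/L$. Since $\sum_\mcA Y_\mcA=s\phi_s+\theta(N_s-k)-Ls$, the last display says that $\E[\exp(\delta s\xi_s+\eta\theta(N_s-t))]\leq1$. Let $\mcE_s$ be the event $\{N_s=t-1\}$, on which the race has exactly $t$ centers including $c_1$. As $\eta\theta\leq1$,
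\begin{equation}\label{eqn:fixed1}
\E\bigl[e^{\delta s\xi_s}\one_{\mcE_s}\bigr]\leq e\qquad\text{for all }s>0.
\end{equation}

Let $m=\Delta-1$, which is at least $4$ if $C_0$ is large. On $\mcE_s$ we have $\sum_\mcA(N_s(\mcA)-1)_+\geq m$. Lemmas~\ref{lem:decouple} and~\ref{lem:early} with $z=2m/(5s)$, and Markov's inequality, show that
\begin{equation}\label{eqn:fixed2}
\PP(\mcE_s)\leq\left(\frac{7s}m\right)^m\leq4^{-m}\left(\frac s{s_0}\right)^4\qquad\text{for }s\leq s_0:=\frac m{28}.
\end{equation}

\emph{Integration over time:} Let $\phi$ be the final cost of the algorithm and $y'=y+\delta L$. Given the sequence of centers, if $\phi>0$, the race spends expected time $1/\phi$ in the state with $t-1$ arrivals. Hence
\begin{equation}\label{eqn:occupation}
\E[(\phi-y')_+]=\int_0^\infty\E\bigl[\phi_s(\phi_s-y')_+\one_{\mcE_s}\bigr]\,ds.
\end{equation}
The quantity $\phi_s(\phi_s-y')_+$ vanishes unless $\xi_s>\delta$. In that case, using $y\leq2L$ and the inequality $z^2\leq2e^z$ for $z=\delta s\xi_s/4$,
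\[
\phi_s(\phi_s-y')\leq L^2(2+\xi_s)\xi_s\leq\frac{3L^2}\delta\,\xi_s^2\leq\frac{96L^2}{\delta^3s^2}\,e^{\delta s\xi_s/4}\leq\frac{96L^2}{\delta^3s^2}\,e^{-\delta^2s/4}e^{\delta s\xi_s/2}.
\]
By Cauchy--Schwarz and \eqref{eqn:fixed1}, the integrand in \eqref{eqn:occupation} is at most $96L^2\delta^{-3}s^{-2}e^{-\delta^2s/4}\sqrt{e\,\PP(\mcE_s)}$. Split the integral at $s_0\geq\Delta/35$ and apply \eqref{eqn:fixed2} to the lower part. Since $L\leq2G(\beta)$, we obtain
\begin{equation}\label{eqn:excess}
\E[(\phi-y')_+]\leq\frac{96\sqrt e\,L^2}{\delta^3s_0}\left(2^{-m}+e^{-\delta^2s_0/4}\right)\leq\frac{C_2G(\beta)^2}{\delta^3}\,e^{-\delta^2\Delta/140}
\end{equation}
with an absolute constant $C_2$.

Finally, $y'\leq(1+6C_1\delta)(1+(C_1+1)\delta)\,G(\beta)$. Taking $\delta=\epsilon/(100C_1)$ makes $y'\leq(1+\epsilon/2)G(\beta)$. If $C_0$ is large enough, the hypothesis on $\Delta$ bounds the right-hand side of \eqref{eqn:excess} by $(\epsilon/2)e^{-\epsilon^2\Delta/C_0}$. Because $G(\beta)\geq1$, the first claim of the theorem follows from $\phi\leq y'+(\phi-y')_+$ and the second from Markov's inequality. Both hold for every $c_1$, and hence for a random one. \hfill$\qed$

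\subsection{Proof of Theorem~\ref{thm:finite}}
\label{sec:finiteProof}

Here $\ell\geq1$ is arbitrary. Consider a step of the algorithm at which the cost is $\phi>0$. The new center falls in $\mcA$ with probability $\phi(\mcA)/\phi$. By \eqref{eqn:half}, and because no cost increases, the expected decrease in total cost is at least
\[
\sum_\mcA\frac{\phi(\mcA)}\phi\cdot\frac{(\phi(\mcA)-\rho(\mcA))_+}2\geq\frac1{2\phi}\sum_\mcA(\phi(\mcA)-\rho(\mcA))_+^2\geq\frac{(\phi-\rho)_+^2}{2k\phi}.
\]
The last expression, taken to be zero at $\phi=0$, is convex in $\phi$. Write the expected cost after $j$ centers as $(1+z_j)\rho$, and suppose that $z_t>\epsilon$. Then $z_j>\epsilon$ for all $j\leq t$, and Jensen's inequality gives
\[
z_j-z_{j+1}\geq\frac{z_j^2}{2k(1+z_j)}\qquad(j<t).
\]
The function $f(z)=1/z-\ln z$ is convex and decreasing, with $f'(z)=-(1+z)/z^2$. Hence $f(z_{j+1})\geq f(z_j)+1/(2k)$. By \eqref{eqn:wei}, $f(z_{2k})\geq-\ln(2^\ell(1+\varphi))\geq-\ell-1$. Therefore
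\[
f(\epsilon)>f(z_t)\geq-\ell-1+\frac{t-2k}{2k}=\frac\beta2-\ell-2,
\]
contrary to the assumption on $\beta$. \hfill$\qed$

\section{Conclusion and Future Work}
\label{sec:concl}

Following each optimal cluster through all the centers it receives improves the bi-criteria guarantee for $k$-means++ at every oversampling ratio, once $k$ is large. It also shows that the factor $2$ of a uniformly drawn center is the correct leading constant under both light and heavy oversampling, and that the guarantee holds with high probability.

Two gaps remain for $k$-means++. For intermediate $\beta$, the upper and lower bounds still differ by up to $0.6$. The argument of Section~\ref{sec:mainProof} loses nothing as $k\to\infty$, so a natural next step is to sharpen the one-cluster bound of Lemma~\ref{lem:key}. In addition, Theorem~\ref{thm:main} says nothing when there are only a few extra centers, where the bounds of \citet{Kaplan2026} and \citet{Reddy2026} are not improved. For $\ell>2$, the proof of Lemma~\ref{lem:arrival} breaks down because $\sqrt d$ is no longer a metric, and the right constant for $\beta$ near $1$ is not determined here.

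\appendix

\section{Proof of Lemma~\ref{lem:single}}
\label{app:single}

All the appendices concern a single cluster, so the argument $\mcA$ is dropped as in Section~\ref{sec:key}. Let $a(x)=\frac12\ru d(x,c^\ast)$ as before. For every $\mcS\subseteq\mcA$,
\[
\sum_{x,y\in\mcS}d(x,y)\leq2|\mcS|\sum_{x\in\mcS}a(x)\leq|\mcS|\rho.
\]
For $k$-means++, the two sides of the first inequality differ by $2\|\sum_{x\in\mcS}(x-c^\ast)\|^2$. Otherwise it follows from $d(x,y)\leq a(x)+a(y)$, which holds for all $\ell\geq1$. Applying this to the level sets $\{x\in\mcA:w(x)>z\}$ and integrating over $z\geq0$ gives
\begin{equation}\label{eqn:level}
\sum_{x,y}\min\{w(x),w(y)\}\,d(x,y)\leq\rho\phi.
\end{equation}
Next, $\phi\,\E[\phi']=\frac12\sum_{x,y}f(x,y)$ for the symmetric function
\[
f(x,y)=w(x)\min\{w(y),d(x,y)\}+w(y)\min\{w(x),d(x,y)\}.
\]
Label each pair so that $w(x)\leq w(y)$. Then $f(x,y)\leq w(x)d(x,y)+w(x)w(y)$, and \eqref{eqn:level} yields \eqref{eqn:half}. If $\ell\leq2$, the triangle inequality for $\sqrt d$ gives $w(y)\leq4\max\{w(x),d(x,y)\}$. The second term of $f$ is then at most $4w(x)d(x,y)$, so $f(x,y)\leq5w(x)d(x,y)$, and \eqref{eqn:level} yields \eqref{eqn:five}. \hfill$\qed$

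\section{Proof of Lemma~\ref{lem:chi}}
\label{app:chi}

One function is constructed for each of the two terms in $\kappa(\theta)$.

\emph{The term $3/10$:} Let $\chi_0$ solve
\[
\chi_0'(z)+\chi_0(z)=\min\left\{\frac1{2z},\frac32\right\},\qquad\chi_0(0)=-1.
\]
On $[0,1/3]$, $\chi_0(z)=\frac32-\frac52e^{-z}$ is increasing. For $z\geq1/3$, the function $-e^z\chi_0'(z)=e^z(\chi_0(z)-1/(2z))$ has derivative $e^z/(2z^2)$. It therefore increases from a negative value to infinity and has a unique zero $z_\ast$, and $\chi_0$ is increasing on $[0,z_\ast]$. Since
\[
\int_{1/3}^{5/3}\frac{e^z}z\,dz=\ln5+\sum_{j\geq1}\frac{5^j-1}{3^j\,j\,j!}=3.972\ldots,
\]
we have
\[
e^{5/3}\chi_0(5/3)=\frac32e^{1/3}-\frac52+\frac12\int_{1/3}^{5/3}\frac{e^z}z\,dz<1.584<1.588<\frac3{10}e^{5/3}.
\]
Thus $z_\ast>5/3$ and $\chi_0(z_\ast)=1/(2z_\ast)<3/10$.

Set $\chi(\tau,\phi)=\chi_0(\min\{\tau\phi,z_\ast\})$. On both sides of $\tau\phi=z_\ast$,
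\[
\partial_\tau\chi+\phi\chi\geq\min\left\{\frac1{2\tau},\frac32\phi\right\}.
\]
If $\tau\phi\geq1/3$, the minimum is $1/(2\tau)\geq1/(2J)$. Otherwise it is $\frac32\phi\geq\frac32\phi+\theta(\frac32\tau\phi-1)=\frac32K\phi-\theta$. So \eqref{eqn:chi} holds.

\emph{The term $2/\sqrt{1+\theta}$:} Set $\chi=\min\{\frac52J\phi-K,\ 2/\sqrt K\}$. Monotonicity and the conditions at $\tau=0,1$ are immediate. Where the first expression is the minimum,
\[
\partial_\tau\chi+\phi\chi=\tfrac32K\phi-\theta+\tfrac52J\phi^2\geq\tfrac32K\phi-\theta.
\]
Where the second is the minimum, $J\phi\geq2K/5+4/(5\sqrt K)$. Using $\theta J\leq K^2/2$,
\[
J(\partial_\tau\chi+\phi\chi)=\frac2{\sqrt K}\left(J\phi-\frac{\theta J}{2K}\right)\geq\frac3{10}\sqrt K+\frac8{5K}\geq\frac12.
\]
In the last step, the first summand suffices for $K\geq3$ and the second for $K\leq3$. \hfill$\qed$

\section{Proof of Lemma~\ref{lem:mgf}}
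\label{app:mgf}

Rescale so that $s=1$, and let $C$ denote absolute constants that may change from line to line. Let $T$ be the time of the first arrival in $\mcA$, and define
\[
M=(N_1-1)_+,\qquad Q=\int_{\min\{T,1\}}^1\phi_\sigma\,d\sigma,\qquad I=\int_0^1(\phi_\sigma-\rho)_+\,d\sigma.
\]
Arrivals in $\mcA$ occur at rate $\phi_\sigma$. Consequently $Q$ is the compensator of $M$, and the integral of $\phi_\sigma$ up to the next arrival in $\mcA$ is stochastically dominated by a unit exponential variable. Given the time of an arrival in $\mcA$ and the history before it, the arriving point is distributed as in Lemma~\ref{lem:single}.

\emph{Moments of $I$:} From any time and state, the expected remaining contribution to $I$ is at most $6$. To see this, note that the part before the next arrival in $\mcA$ has mean at most $1$. By \eqref{eqn:five}, that arrival leaves expected cost at most $\frac52\rho$. By \eqref{eqn:half}, the cost always has drift at most $-\frac12\phi_\sigma(\phi_\sigma-\rho)_+\leq-\frac12\rho(\phi_\sigma-\rho)_+$. As the cost is non-negative, the part after the arrival has mean at most $5$ (it is zero if $\rho=0$).

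Following \citet{Khasminskii1959}, write $I^j$ as $j!$ times an integral over ordered times and condition repeatedly. This gives $\E[I^j]\leq j!\,6^j$, hence $\E[e^{I/12}]\leq2$. The same bound holds conditionally for the part of $I$ after $T$. Applying that bound, then \eqref{eqn:five}, and then the exponential domination of the part before $T$, we find
\begin{equation}\label{eqn:moments}
\E\bigl[e^{I/12}\bigr]\leq2,\qquad\E\bigl[\phi_T\,e^{I/12}\one\{T\leq1\}\bigr]\leq2\cdot\frac52\rho\cdot\frac{12}{11}\leq6\rho,
\end{equation}
where $\phi_T$ is the cost just after the first arrival.

\emph{Replacing $M$ by $Q$:} Let $\psi=e^{2\eta\theta}-1-2\eta\theta\leq4\delta^2$ and
\[
Z=2\eta(\phi_1-\rho)+(2\eta\theta+\psi)(Q-\rho)-2\eta\theta\,\one\{T>1\}.
\]
Then $2\eta Y_\mcA=Z+\psi\rho+Z_0$, where $Z_0=2\eta\theta M-(e^{2\eta\theta}-1)Q$. The exponential martingale of the counting process gives $\E[e^{Z_0}]=1$. By Cauchy--Schwarz,
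\begin{equation}\label{eqn:CS}
2\ln\E\bigl[e^{\eta Y_\mcA}\bigr]\leq4\delta^2\rho+\ln\E\bigl[e^Z\bigr].
\end{equation}
Moreover, $Q\leq\phi_T\one\{T\leq1\}$, so $\E[M]=\E[Q]\leq\frac52\rho$. Lemma~\ref{lem:key} now yields
\begin{equation}\label{eqn:meanZ}
\E[Z]=2\eta\,\E[Y_\mcA]+\psi\,(\E[Q]-\rho)\leq2\eta\mu_\mcA+6\delta^2\rho.
\end{equation}

\emph{Tails of $Z$:} Since $2\eta+2\eta\theta+\psi\leq3\delta$ and $\phi_\sigma$ is non-increasing,
\[
-3\delta(1+\rho)\leq Z\leq3\delta I,\qquad
Z\leq\begin{cases}3\delta\phi_T,&T\leq1,\\ 3\delta(\phi_1-\theta)_+,&T>1.\end{cases}
\]
Exponential domination also gives $\PP(T>1,\ \phi_1>\theta+z)\leq e^{-\theta-z}$ for $z\geq0$, which controls $Z_+$ on $\{T>1\}$. On $\{T\leq1\}$ we have $Z_+^2e^{Z_+}\leq9\delta^2\phi_TIe^{3\delta I}\leq C\delta^2\phi_Te^{I/12}$. Together with \eqref{eqn:moments}, these bounds imply
\begin{equation}\label{eqn:tailZ}
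\E[Z_+]\leq C\delta\min\{1,\rho+e^{-\theta}\},\qquad\E\bigl[Z_+^2e^{Z_+}\bigr]\leq C\delta^2(\rho+e^{-\theta}).
\end{equation}

\emph{Conclusion:} Let $\gamma=\min\{1,3\delta(1+\rho)\}$. Then
\[
e^Z\leq1+(1-\gamma)Z+\gamma Z_++Z_+^2e^{Z_+}.
\]
For $Z\geq0$ this is Taylor's bound. For $Z<0$ it is trivial if $\gamma=1$, and otherwise it follows from $e^Z\leq1+Z+Z^2/2$ and $|Z|\leq\gamma$. Take expectations, noting that the right-hand side of \eqref{eqn:meanZ} is non-negative and that $(1+\rho)\min\{1,\rho+e^{-\theta}\}\leq2(\rho+e^{-\theta})$. By \eqref{eqn:tailZ},
\[
\ln\E\bigl[e^Z\bigr]\leq2\eta\mu_\mcA+C\delta^2(\rho+e^{-\theta}).
\]
Substituting into \eqref{eqn:CS} proves the lemma. \hfill$\qed$

\section{Proof of Lemma~\ref{lem:early}}
\label{app:early}

Let $T_1<T_2<\cdots$ be the arrival times in $\mcA$. Condition on $T_i$ and the history before it, but not on the point arriving at $T_i$. All later arrival rates in $\mcA$ total at most $\phi_{T_i}$, whose conditional mean is at most $\frac52\rho$ by \eqref{eqn:five}. The conditional density of $T_{i+1}-T_i$ is therefore at most $\frac52\rho$ everywhere. The conditioning determines all earlier gaps, so the first $j$ gaps have joint density at most $(\frac52\rho)^j$. If $N_s\geq j+1$, these gaps lie in a simplex of volume $s^j/j!$. Hence
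\[
\E\bigl[z^{(N_s-1)_+}\bigr]\leq1+\sum_{j\geq1}z^j\,\PP(N_s\geq j+1)\leq\sum_{j\geq0}\frac{(\frac52zs\rho)^j}{j!}=e^{\frac52zs\rho},
\]
as claimed. \hfill$\qed$

\end{document}
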